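\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tp}{^\intercal}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\title{A Correction of the Pseudo Log-Likelihood\\ with Nearly Optimal Burn-In}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

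\begin{abstract}
The pseudo log-likelihood of a generalized linear model need not have a maximum, and \citet{feng2024} restore one by changing the link function. The dimension-free confidence bounds known for such maximizers hold only after a burn-in: in dimension $d$, the reciprocal of the largest leverage must be of order $d^2$, or of order $d$ for the logistic link. We give a data-dependent change of the link for which the maximum always exists and the same bound holds much earlier. For every fixed design, a burn-in of order $d^{1/(s-1)}\mathrm{polylog}(d)$ suffices if the link has $s$ bounded derivatives, and $\mathrm{polylog}(d)$ suffices for analytic links such as the logistic one. Two counterexamples show that no estimator can improve either condition by more than logarithmic factors in $d$.
\end{abstract}

\section{Problem Description}
\label{sec.problem}

Let $x_1,\dots,x_t\in\R^d$ be a fixed design for which $V=\sum_i x_ix_i\tp$ is invertible. In round $i$ we observe
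\[
y_i=\mu(x_i\tp\theta^*)+\eps_i .
\]
The link $\mu$ is known and increasing, $\theta^*\in\R^d$ is unknown, and the $\eps_i$ are independent with $\E e^{u\eps_i}\le e^{\sigma^2u^2/2}$ for all $u\in\R$. Outcomes in $[0,1]$ allow $\sigma=1/2$. We write $\kappa$ for a lower bound on $\mu'$ over the relevant range, and put $H=\sum_i\mu'(x_i\tp\theta^*)x_ix_i\tp$ and $\|x\|_M=(x\tp Mx)^{1/2}$.

The usual estimator maximizes the pseudo log-likelihood $\sum_i\big(y_ix_i\tp\theta-\int_0^{x_i\tp\theta}\mu\big)$. \citet{feng2024} point out that a maximizer may not exist. Their main theorem says that it does exist once $\mu$ is modified outside the range of the predictors. The purpose of this repair is to recover guarantees such as Theorem~1 of \citet{li2017}: for a fixed direction $x$, with probability $1-O(\delta)$,
\begin{equation}
\label{eq.goal}
|x\tp(\hat\theta-\theta^*)|\lesssim\frac{\sigma}{\kappa}\sqrt{\log(1/\delta)}\,\|x\|_{V^{-1}} .
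\end{equation}
The right-hand side does not involve $d$, but the condition under which it is valid does. We measure this \emph{burn-in} by the largest leverage
\[
\ell=\max_i\|x_i\|_{V^{-1}}^2 .
\]
We always have $1/\ell\le t/d$, with equality when all leverages are equal.

For $\|x_i\|\le1$, \citet{li2017} require $\lambda_{\min}(V)\gtrsim d^2$, which forces $1/\ell\gtrsim d^2$. The repair of \citet{feng2024} leaves this requirement unchanged. For logistic regression, \citet{jun2021} obtain a sharper width in terms of $\|x\|_{H^{-1}}$ under a condition that forces $1/\ell\gtrsim d$, and they leave the optimal burn-in open. The one-step estimator of \citet{bae2026} also needs (regularized) leverages of order at most $1/d$ with respect to its pilot sample. For i.i.d.\ data, \citet{lin2024} show that plug-in $Z$-estimators can fail when $t\lesssim d^2$ and that the jackknife works when $t\gg d^{3/2}$. Linear or nearly linear sample sizes are known to suffice for Gaussian covariates \citep{sur2019}, and for smooth functionals such as projection parameters in linear regression \citep{chang2026}. These results do not cover a nonlinear link with an arbitrary fixed design.

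We strengthen the existence theorem of \citet{feng2024} to a theorem that also gives \eqref{eq.goal} with the best possible burn-in, up to logarithmic factors in $d$. With $\delta$ and the constants of the model fixed, Theorem~\ref{thm.main} requires only
\[
1/\ell\gtrsim d^{1/(s-1)}\log^{13}(2d)\quad\text{($s$ bounded derivatives)},\qquad
1/\ell\gtrsim\log^{13}(2d)\quad\text{(analytic link)}.
\]
Thus, for logistic regression with comparable leverages, $t\gtrsim d\,\mathrm{polylog}(d)$ rounds are enough. Section~\ref{sec.counter} shows that the exponent $1/(s-1)$ cannot be lowered, and that the logistic link needs $1/\ell\gtrsim\log d$.

Several ingredients come from earlier work. Changing the link to force existence is the idea of \citet{feng2024}, and the linear extension we start from appears in \citet{hung2020}. Removing bias by higher-order expansions on split samples is developed by \citet{robins2008}, and we estimate Taylor terms by products of independent estimators as \citet{koltchinskii2023} do. Related expansions make estimating equations insensitive to a preliminary estimate to high order \citep{bonhomme2024,bonhomme2026}. Our contribution is a correction that works even when its inputs are badly biased on some rounds, and that can be repeated $\log d$ times using only $\mathrm{polylog}(d)$ parts of the sample.

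\section{Counter-Examples}
\label{sec.counter}

The two examples below apply to every estimator $\hat\beta$ of the last coordinate $\theta^*_d$, even one that knows the link and the design. The outcomes are Bernoulli. We write $\theta=(\alpha_1,\dots,\alpha_{d-1},\beta)$ and let $e_j$ be the standard basis vectors. The designs have the incidental-parameter form of \citet{neyman1948}. The first proof uses priors with matching moments, as in \citet{lepski1999}. The second is in the spirit of the non-identification results of \citet{chamberlain2010}.

Both proofs end with the same testing argument. For $b\in\{0,1\}$, set $\beta=\beta_b$ and draw the $\alpha_j$ independently from a prior $\pi_b$. Suppose the two resulting laws of the data are within total variation $\gamma$. Then for some $\theta^*$ in one of the two supports,
\begin{equation}
\label{eq.test}
\PP\big(|\hat\beta-\theta_d^*|\ge|\beta_1-\beta_0|/2\big)\ge(1-\gamma)/2 .
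\end{equation}

\begin{proposition}
\label{prop.smooth}
Let $s,d\ge2$ and $m\ge1$ be integers. There are a design in $\{0,1\}^d$ with $1/(2m)\le\ell\le1/m$, and a link with $1/2\le\mu'\le3/2$ and $|\mu^{(j)}|\le1$ on $\R$ for $2\le j\le s$, with the following property. For every $\hat\beta$ there is $\theta^*\in[0,1]^d$ such that, with probability at least $1/4$,
\[
|\hat\beta-\theta^*_d|\ge c_s\frac{\sqrt{d\,\ell^{s-1}}}{\log^sd}\,\|e_d\|_{V^{-1}} .
\]
Here $c_s>0$ depends only on $s$.
\end{proposition}

\begin{proof}
For each $j<d$, take a group of $m$ rounds at $e_j$ and $m$ rounds at $e_j+e_d$. Then
\[
\theta\tp V\theta=2m\sum_{j<d}(\alpha_j+\beta/2)^2+m(d-1)\beta^2/2 ,
\]
so $\|e_d\|^2_{V^{-1}}=\frac{2}{m(d-1)}$ and $\ell=\frac1{2m}+\frac1{2m(d-1)}$. Put
\[
k=\lceil\log_2(2d)\rceil,\qquad \omega=16\pi(k+2)\sqrt m,\qquad a=\omega^{-s},\qquad \mu(u)=u+a\sin(\omega u).
\]
This link satisfies the stated bounds. Let $\beta_0=\pi/\omega$ and $\beta_1=\beta_0+a$. We have
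\[
\mu(\alpha+\beta_b)-\mu(\alpha)=\beta_b+2a\sin(\omega\beta_b/2)\cos(\omega\alpha+\omega\beta_b/2),
\]
and $\sin(\omega\beta_b/2)\ge1/2$. So for each $b$ this difference equals $\beta_0$ on some coset of $(2\pi/\omega)\mathbb Z$. The image of that coset under $\mu$ is another coset, which we call $\Lambda_b$. Under either hypothesis we can therefore give a group the two means $q$ and $q+\beta_0$, with any $q\in\Lambda_b\cap[1/2,5/8]$.

We next choose priors for $q$ on $\Lambda_0$ and $\Lambda_1$ that are supported in $[\frac12,\frac12+\frac1{8\sqrt m}]$ and have the same first $k$ moments. If $\Lambda_0=\Lambda_1$, use a common point mass. Otherwise the cosets interlace, and the interval contains $k+2$ consecutive points of their union. The coefficients of the divided difference at these points alternate in sign and annihilate polynomials of degree at most $k$. Their normalized positive and negative parts are the required priors. Since $|\mu(\alpha)-\alpha|\le a$, the corresponding parameters lie in $[0,1]^d$.

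Write $q=1/2+v$. Relative to $v=0$, the likelihood ratio of one group is $\prod_{i=1}^{2m}(1+v\phi_i)$, where the $\phi_i$ are independent and centered with variance at most $8$. The coefficient of $v^j$ has $L^2$ norm at most $(4\sqrt m)^j$. The terms with $j\le k$ cancel between the two mixtures, so their total variation is at most $\sum_{j>k}2^{-j}=2^{-k}$. Over all groups it is at most $d2^{-k}\le1/2$. Now apply \eqref{eq.test}, noting that
\[
a/2\ge\tfrac14\big(16\pi(k+2)\big)^{-s}\sqrt{d\,m^{1-s}}\,\|e_d\|_{V^{-1}} .\qedhere
\]
\end{proof}

\begin{proposition}
\label{prop.logistic}
Let $\mu(u)=1/(1+e^{-u})$, $m\ge1$ and $d\ge8m+1$. There is a design in $[0,1]^d$ with $\ell\le1/m$ and the following property. For every $\hat\beta$ there is $\theta^*\in[0,1]^d$, with all $x_i\tp\theta^*\in[0,1]$, such that with probability at least $1/2$,
\[
|\hat\beta-\theta^*_d|\ge\tfrac14e^{-25m}\sqrt d\,\|e_d\|_{V^{-1}} .
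\]
\end{proposition}

\begin{proof}
For each $j<d$, take $m$ rounds at $e_j$ and one round at $e_j/2+e_d$. Any representation $x=\sum_iv_ix_i$ gives $\|x\|_{V^{-1}}\le\|v\|$. Hence $\|e_j\|^2_{V^{-1}}\le1/m$ for $j<d$, and $\|e_d\|_{V^{-1}}^2\le2/(d-1)$. The triangle inequality then gives $\ell\le1/m$.

Put $z=e^{\alpha/2}$. An outcome of one group, with $k$ successes in the first $m$ rounds and last value $y$, has probability
\[
z^{2k+y}e^{\beta y}/W_\beta(z),\qquad W_\beta(z)=(1+z^2)^m(1+ze^\beta).
\]
Let $\nu_0$ be the uniform law on $[1,3/2]$. Its orthonormal polynomials are $P_j(z)=\sqrt{2j+1}\,L_j(4z-5)$, where $L_j$ is the Legendre polynomial. From $|L_j(u)|\le(2\max\{1,|u|\})^j$ we get $|P_j|\le44^j$ on $[-3/2,3/2]$. Let $f^{\rm odd}$ denote the odd part of $f$, and set
\[
R=\sum_{j=0}^{2m+1}P_j\int P_j^{\rm odd}\,d\nu_0 .
\]
Then $\int fR\,d\nu_0=\int f^{\rm odd}d\nu_0$ for all polynomials $f$ of degree at most $2m+1$. Moreover $|R|\le2\cdot44^{4m+2}\le e^{25m}/2$ on $[1,3/2]$.

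With $\tau=e^{-25m}$, the measure $\nu_1=(1-\tau R)\nu_0$ is positive. Up to degree $2m+1$, its even moments are those of $\nu_0$ and its odd moments are those of $\nu_0$ times $1-\tau$. Take $\beta_0=0$ and $\beta_1=-\log(1-\tau)\in[\tau,2\tau]$, and give $z$ the prior proportional to $W_{\beta_b}\nu_b$. The probability of an outcome is then proportional to $\int z^{2k+y}e^{\beta_by}d\nu_b$, which does not depend on $b$. So the two laws of the data coincide. All predictors lie in $[0,1]$, and $\sqrt d\,\|e_d\|_{V^{-1}}\le2$. The claim follows from \eqref{eq.test} with $\gamma=0$.
\end{proof}

By Proposition~\ref{prop.smooth}, a condition on $\ell$ that guarantees \eqref{eq.goal} for all links with $s$ bounded derivatives must require $1/\ell\gtrsim(d/\log^{2s}d)^{1/(s-1)}$. In Proposition~\ref{prop.logistic}, the choice $m=\lfloor(\log d)/100\rfloor$ makes \eqref{eq.goal} fail by a factor of order $d^{1/4}$. A constant burn-in is therefore impossible even for logistic regression.

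\section{The Solution}
\label{sec.solution}

We work under two assumptions, whose constants are known to the estimator.

\begin{assumption}
\label{asm.1}
A known closed interval $\cI$, possibly unbounded, contains every $x_i\tp\theta^*$, and $\mu'\ge\kappa>0$ on $\cI$.
\end{assumption}

\begin{assumption}
\label{asm.2}
For some $s\in\{2,3,\dots,\infty\}$ and $K\ge\max\{1,\sigma/\kappa\}$, we have $|\mu^{(k)}|\le\kappa\,k!\,K^k$ on $\cI$ for all integers $1\le k\le s$.
\end{assumption}

The assumptions of \citet{feng2024} imply these with $s=2$.\footnote{Take for $\cI$ the connected component of $\{\mu'\ge\kappa\}$ containing $0$, and $K=\max\{L_\mu/\kappa,\sqrt{M_\mu/\kappa},\sigma/\kappa\}$. Here $L_\mu$ and $M_\mu$ are their derivative bounds, read as bounds on $|\mu'|$ and $|\mu''|$.} On a bounded interval, the logistic and probit links and the link $1-e^{-u}$ satisfy them with $s=\infty$, by Cauchy's estimate.

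Our correction gives each round its own link. This link is affine near a preliminary estimate of the predictor, and it is shifted by an estimate of the Taylor terms that were removed. One correction halves the uncentered part of the error, but it needs many independent inputs. Producing these from separate data at each of $\log d$ levels would be too expensive. We therefore compute the shift so accurately that the bound on the output holds \emph{conditionally on the inputs}. Many outputs can then share the same inputs and serve as conditionally independent inputs at the next level.

\paragraph{Parameters and blocks.}
Replace $x_i$ by $V^{-1/2}x_i$ and $\theta^*$ by $V^{1/2}\theta^*$, and divide $y_i$, $\mu$ and $\sigma$ by $\kappa$. In the construction and the lemmas we may thus assume
\[
V=\Id,\qquad\|x_i\|^2\le\ell,\qquad\kappa=1,\qquad\sigma\le K .
\]
Fix $\delta\in(0,1)$ and $\eta\in(0,1]$. Put $p=\log(8/\delta)>2$ and $n=\lceil\log_2(4Kd/\eta)\rceil$. Our burn-in condition, with $C$ a sufficiently large absolute constant, is
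\begin{equation}
\label{eq.burnin}
\frac1\ell\ge CK^{14}\eta^{-6}n^{13}\,p\,\Big(1+\frac dp\Big)^{1/(s-1)} .
\end{equation}
The last factor is $1$ when $s=\infty$. If $s>n+1$ we replace $s$ by $n+1$, which only affects $C$ because $(1+d/p)^{1/n}\le2$. Define
\begin{gather*}
w=s(n+1),\qquad N_0=(n+1)(w+1)^2,\qquad N=\lceil10^4K^2N_0/\eta^2\rceil,\qquad A=3\sigma\sqrt N,\\
\lambda=\frac{\eta}{10^4K^2\sqrt N},\qquad \rho=\frac{\lambda}{2K^2(n+1)}\Big(1+\frac dp\Big)^{-1/(2s-2)} .
\end{gather*}
These choices give
\begin{equation}
\label{eq.small}
\sum_{k\ge2}K^k\big((n+1)\rho\big)^{k-1}\le\lambda,\qquad K^s\rho^{s-1}\sqrt{1+d/p}\le\lambda .
\end{equation}
Since $N=O(K^2n^5/\eta^2)$ and $\log(2d/\lambda)=O(n)$, condition \eqref{eq.burnin} implies
\begin{equation}
\label{eq.used}
1/\ell\ge8N\log(4Nd),\qquad \rho^2\ge32A^2\ell\,p\log(2d/\lambda).
\end{equation}

Assign the rounds independently and uniformly to $N$ parts, and write $V_J=\sum_{i\in J}x_ix_i\tp$. We use the matrix Chernoff inequality \citep[Theorem~1.1]{tropp2012} in the following form. If independent positive semidefinite $d\times d$ matrices have norm at most $\ell$ and their sum has mean $\Id/N$, then the sum has an eigenvalue outside $[\frac1{2N},\frac2N]$ with probability at most $2de^{-1/(8N\ell)}$. By \eqref{eq.used}, with probability at least $1/2$ this happens for no part. Fix such a partition; it depends only on the design.

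The first $N_0$ parts are the \emph{small blocks}, with weight $\nu_J=2/N$. The union $J_*$ of the other parts is the \emph{large block}, with weight $\nu_{J_*}=1$. Every block satisfies
\begin{equation}
\label{eq.block}
\tfrac14\nu_J\Id\preceq V_J\preceq\nu_J\Id .
\end{equation}

\paragraph{One correction.}
Let $h$ equal $\mu$ on $\cI$ and continue along the tangent lines outside $\cI$. Then $1\le h'\le K$, and $h'$ is $2K^2$-Lipschitz. Let $X$ be the matrix with rows $x_i\tp$, and let $[v]_u=\max\{-u,\min\{u,v\}\}$. Products and scalar functions of vectors in $\R^t$ are taken entrywise.

A correction takes inputs $Z_0,\dots,Z_w\in\R^d$ and distinct blocks $J,J_1,\dots,J_w$. We call $J$ its main block. Let $z_i$ be the point of $\cI$ nearest to $x_i\tp Z_0$. Define $c_k\in\R^t$ by $c_{k,i}=\mu^{(k)}(z_i)/k!$, and put $\tilde y=y-c_0+c_1z$. For any block $J'$ and $v\in\R^t$, set
\[
H_{J'}=\sum_{i\in J'}c_{1,i}x_ix_i\tp,\qquad T_{J'}v=H_{J'}^{-1}\sum_{i\in J'}v_ix_i .
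\]
Define $U_{a,r},Q_{a,r}\in\R^t$ and $D_{a,r}\in\R^d$ by recursion on $r$:
\begin{align}
U_{a,0}&=[XZ_a-z]_\rho,\qquad U_{a,r}=[XD_{a,r}]_{2^{-r}\rho}\quad(r\ge1),\notag\\
Q_{a,r}&=\sum_{k=2}^{s-1}c_k\sum_{\substack{r_1,\dots,r_k\ge0\\ r_1+\dots+r_k=r}}\ \prod_{j=1}^kU_{a_j,r_j},\qquad a_j=a+j+s(r_1+\dots+r_{j-1}),\label{eq.Q}\\
D_{a,1}&=T_{J_a}(\tilde y-Q_{a,0})-Z_a,\qquad D_{a,r+1}=-T_{J_a}Q_{a,r}\quad(r\ge1).\notag
\end{align}
Here $U_{a,r}$ and $D_{a,r}$ are defined for $a\ge1$ with $a+sr\le w$, and $Q_{a,r}$ for $a\ge0$ with $a+s(r+1)\le w$. In particular $r\le n$ throughout.

Call $(Z_b,(y_i)_{i\in J_b})$ the $b$-th \emph{pair}. By induction, $U_{a,r}$ and $D_{a,r}$ depend only on $Z_0$ and the pairs with index in $[a,a+sr]$. Indeed, the intervals $[a_j,a_j+sr_j]$ in \eqref{eq.Q} are disjoint, occur in increasing order, and lie in $(a,a+s(r+1))$. This also shows that the factors of each product use disjoint sets of pairs.

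Let $\Psi_i(v)=h(z_i+v)-h(z_i)-h'(z_i)v$ and $\hat R=\sum_{r=0}^nQ_{0,r}$. The corrected link of round $i\in J$ is
\[
h_i(u)=h(u)-\Psi_i([u-z_i]_\rho)+\hat R_i .
\]
It is continuous, with slope $h'(z_i)$ where $|u-z_i|<\rho$ and slope $h'(u)$ where $|u-z_i|>\rho$. The output of the correction is the maximizer of
\begin{equation}
\label{eq.L}
\cL(\theta)=\sum_{i\in J}\Big(y_ix_i\tp\theta-\int_0^{x_i\tp\theta}h_i(u)\,du\Big).
\end{equation}

\paragraph{The estimator.}
Generation $0$ consists of $w+1$ maximizers of \eqref{eq.L} with $h_i=h$, each on its own small block. For $g=1,\dots,n$, generation $g$ consists of the outputs of $w+1$ corrections. All of these take generation $g-1$ as inputs, and each uses its own $w+1$ new small blocks. Finally, $\hat\theta$ is the output of one correction whose inputs are generation $n$, whose main block is $J_*$, and which uses $w$ new small blocks. In total at most $N_0$ small blocks are used.\footnote{The sums \eqref{eq.Q} can be evaluated in polynomial time by dynamic programming over $j$ and $r_1+\dots+r_j$. If \eqref{eq.burnin} fails, one can return the maximizer with $h_i=h$ on all rounds, which exists by Lemma~\ref{lem.exist}.}

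We first check that all these maxima exist.

\begin{lemma}
\label{lem.exist}
Let $J$ be any set of rounds, and let each $h_i$ be continuous with $h_i(u)-u$ nondecreasing. Then \eqref{eq.L} attains its maximum for every $y$. If $J$ is a block, the maximizer $\theta^+$ is unique, and $\|\theta^+-\theta\|\le4\nu_J^{-1}\|\nabla\cL(\theta)\|$ for all $\theta$.
\end{lemma}

\begin{proof}
The function $\cL(\theta)+\frac12\theta\tp V_J\theta$ is concave. Also, $\cL$ depends only on the projection of $\theta$ onto the range of $V_J$. On that range it is strongly concave, so it has a unique maximizer there. For a block, \eqref{eq.block} gives $\nabla\cL(\theta)\tp(\theta^+-\theta)\ge\|\theta^+-\theta\|_{V_J}^2\ge\frac14\nu_J\|\theta^+-\theta\|^2$.
\end{proof}

To follow the errors, we split them into a centered part and a remainder. Write $\|W\|_{L^p}=(\E\|W\|^p)^{1/p}$, where $\|\cdot\|$ is the Euclidean norm, or the operator norm for matrices. For a random $v\in\R^t$, let
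\[
\|v\|_*=\max_{J}\nu_J^{-1/2}\|(v_i)_{i\in J}\|_{L^p},
\]
the maximum being over all blocks. By \eqref{eq.block}, $\|XW\|_*\le\|W\|_{L^p}$. For a $\sigma$-field $\cH$, let $\cS_\cH(\alpha,\beta)$ be the set of random vectors $W=\xi+e$ in $\R^d$ with
\[
\E[\exp(v\tp\xi)\mid\cH]\le\exp(\alpha^2\|v\|^2/2)\quad\text{for all }v\in\R^d,\qquad\|e\|_{L^p}\le\beta .
\]
This set grows when $\alpha$ or $\beta$ increases, or when $\cH$ shrinks.

\begin{lemma}
\label{lem.rules}
Let $W\in\cS_\cH(\alpha,\beta)$.
\begin{enumerate}
\item[(a)] If $W'\in\cS_\cH(\alpha',\beta')$, then $W\pm W'\in\cS_\cH(\alpha+\alpha',\beta+\beta')$.
\item[(b)] Let $\cH'\supseteq\cH$ be conditionally independent of $W$ given $\cH$. If $M$ is an $\cH'$-measurable $d\times d$ matrix with $\|M\|\le\gamma$, then $MW\in\cS_{\cH'}(\gamma\alpha,\gamma\beta)$.
\item[(c)] $\|W\|_{L^p}\le\beta+2\alpha\sqrt{d+p}$, and $\|x\tp W\|_{L^p}\le\beta+\alpha\sqrt{2p}$ for every unit vector $x$.
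\item[(d)] If $u\ge\alpha\sqrt{2\ell p\log(2d/\lambda)}$, then $\|(|XW|-u)_+\|_*\le\beta+\lambda\alpha\sqrt p$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from the inequalities of H\"older and Minkowski.

For (b), replace $\xi$ and $e$ by their conditional expectations given $\cH$ and $W$. Jensen's inequality preserves both bounds. The new $\xi$ has the same conditional law given $\cH'$ as given $\cH$, and we apply its bound to $M\tp v$.

For (c) and (d), let $\zeta$ be a scalar with $\E e^{v\zeta}\le e^{b^2v^2/2}$ for all $v$. For $u,v\ge0$ we have $\PP(|\zeta|>u+v)\le2e^{-(u^2+v^2)/(2b^2)}$. Integrating over $v$ and using $\Gamma(p/2+1)\le(p/2)^{p/2}$ gives
\[
\|(|\zeta|-u)_+\|_{L^p}\le b\sqrt{2p}\;e^{-u^2/(2b^2p)} .
\]
The case $u=0$ is the second bound in (c). For (d), take $\zeta=x_i\tp\xi$ and $b=\alpha\|x_i\|$, so that the exponential is at most $\lambda/(2d)$. Minkowski's inequality in $L^{p/2}$ and $\sum_{i\in J}\|x_i\|^2\le\nu_Jd$ yield $\|(|X\xi|-u)_+\|_*\le\lambda\alpha\sqrt p$. The remainder $e$ adds at most $\beta$.

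Finally, averaging the bound on $\E\exp(v\tp\xi)$ over a Gaussian $v$ gives $\E\exp(\|\xi\|^2/(4\alpha^2))\le2^{d/2}$. Hence $\PP(\|\xi\|>\alpha\sqrt{2d}+u)\le e^{-u^2/(4\alpha^2)}$, and $\|\xi\|_{L^p}\le\alpha(\sqrt{2d}+\sqrt{2p})\le2\alpha\sqrt{d+p}$.
\end{proof}

The next four lemmas concern a single correction under the following hypothesis.
\begin{quote}
\textbf{(H)} There are $\sigma$-fields $\cG\subseteq\cG'$ and a number $B\ge A\sqrt p$ such that the inputs $Z_0,\dots,Z_w$ are $\cG'$-measurable and conditionally independent given $\cG$, and $Z_a-\theta^*\in\cS_\cG(A,B)$ for all $a$. The noise in $J\cup J_1\cup\dots\cup J_w$ is independent of $\cG'$.
\end{quote}
Let $\cG_0$ be generated by $\cG$ and $Z_0$. The pairs are conditionally independent given $\cG_0$, and also given $\cG'$. By Lemma~\ref{lem.rules}(b), $Z_a-\theta^*\in\cS_{\cG_0}(A,B)$ for $a\ge1$.

For every block $J'$ we have $T_{J'}T_{J'}\tp\preceq V_{J'}^{-1}$, so $\|T_{J'}\|\le2\nu_{J'}^{-1/2}$. It follows that $\|T_{J'}f\|_{L^p}\le2\|f\|_*$ for every random $f\in\R^t$, and that $T_{J'}\eps\in\cS_{\cG'}(A/2,0)$ for the blocks in (H). Now let $\cH$ be $\cG_0$ or $\cG'$, and let $W\in\cS_\cH(\alpha,\beta)$. If $v\in\R^t$ satisfies $\|v\|_\infty\le\gamma$ and is conditionally independent of $W$ given $\cH$, then \eqref{eq.block} and Lemma~\ref{lem.rules}(b) give
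\begin{equation}
\label{eq.product}
T_{J'}\big(v\,(XW+f)\big)\in\cS_\cH\big(2\gamma\alpha,\ 2\gamma(\beta+\|f\|_*)\big).
\end{equation}
No independence is required of $f$.

Put
\[
\Delta=X\theta^*-z,\qquad\bar\Delta=[\Delta]_\rho,\qquad P=\sum_{k=2}^{s-1}c_k\bar\Delta^k,\qquad\phi(v)=(|v|-\rho/4)_+ ,
\]
and let $\Psi(v)=(\Psi_i(v_i))_i$. Assumption~\ref{asm.1} gives $|\Delta|\le|X(Z_0-\theta^*)|$. So by \eqref{eq.used} and Lemma~\ref{lem.rules}(d),
\begin{equation}
\label{eq.over}
\|\phi(X(Z_a-\theta^*))\|_*\le2B,\qquad\|\phi(\Delta)\|_*\le2B .
\end{equation}
Both $z_i$ and $z_i+\bar\Delta_i$ lie in $\cI$, so Taylor's theorem gives $|\Psi(\bar\Delta)-P|\le K^s\rho^{s-1}|\Delta|$. Also $|\Psi(\Delta)-\Psi(\bar\Delta)|\le K\phi(\Delta)$. With Lemma~\ref{lem.rules}(c) and \eqref{eq.small} we obtain
\begin{equation}
\label{eq.taylor}
\|\Psi(\bar\Delta)-P\|_*\le3\lambda B,\qquad\|\Psi(\Delta)-P\|_*\le3KB .
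\end{equation}

We track the recursion through the errors
\[
E_{a,r}=Z_a+\sum_{j=1}^rD_{a,j}-\theta^*,\qquad F_{a,r}=\sum_{j=0}^rU_{a,j}-\bar\Delta-XE_{a,r},\qquad G_{a,r}=\sum_{j=0}^rQ_{a,j}-P .
\]
The vector $F_{a,r}$ is caused by clipping alone. In particular $|F_{a,0}|\le2\phi(\Delta)+\phi(XE_{a,0})$, so $\|F_{a,0}\|_*\le6B$. Since $\tilde y=c_1X\theta^*+\Psi(\Delta)+\eps$, we have for $r\ge0$
\begin{equation}
\label{eq.E}
E_{a,r+1}=T_{J_a}\big(\eps+\Psi(\Delta)-P\big)-T_{J_a}G_{a,r},
\end{equation}
and the first term on the right lies in $\cS_{\cG'}(A/2,6KB)$.

\begin{lemma}
\label{lem.telescope}
There is a finite expansion
\[
G_{a,r}=\sum_\iota v_\iota\,(XE_{b_\iota,q_\iota}+F_{b_\iota,q_\iota})
\]
with deterministic indices $b_\iota$ and $q_\iota\le r$. Each $v_\iota$ depends only on $Z_0$ and on pairs of index less than $b_\iota$. Moreover $\|v_\iota\|_\infty\le\gamma_\iota2^{q_\iota-r}$ for constants $\gamma_\iota$ with $\sum_\iota\gamma_\iota\le2\lambda$.
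\end{lemma}

\begin{proof}
Let $S_0=1$ and $S_j=\sum_{r_1+\dots+r_j\le r}U_{a_1,r_1}\cdots U_{a_j,r_j}$. Then
\[
G_{a,r}=\sum_{k=2}^{s-1}c_k(S_k-\bar\Delta^k)=\sum_{k=2}^{s-1}\sum_{j=1}^kc_k\bar\Delta^{k-j}(S_j-S_{j-1}\bar\Delta).
\]
The index $a_j$ does not depend on $r_j$. Summing over $r_j$ first, and writing $q=r-r_1-\dots-r_{j-1}$, we get
\[
S_j-S_{j-1}\bar\Delta=\sum_{r_1+\dots+r_{j-1}\le r}U_{a_1,r_1}\cdots U_{a_{j-1},r_{j-1}}\,(XE_{a_j,q}+F_{a_j,q}).
\]
The coefficient $c_k\bar\Delta^{k-j}U_{a_1,r_1}\cdots U_{a_{j-1},r_{j-1}}$ uses only pairs of index less than $a_j$, and it is bounded by $K^k\rho^{k-1}2^{q-r}$. For each $k$ there are at most $2(n+1)^{k-1}$ terms. Now use \eqref{eq.small}.
\end{proof}

Since $E_{b,q}$ uses only pairs of index at least $b$, the rule \eqref{eq.product} applies to every term of this expansion. We use it twice. Conditioning on $\cG_0$ shows that clipping costs little.

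\begin{lemma}
\label{lem.clip}
Under {\rm(H)}, $\|F_{a,r}\|_*\le26KB$ for all $a$ and $r$.
\end{lemma}

\begin{proof}
We show by induction on $r\ge1$, simultaneously for all $a$, that
\begin{equation}
\label{eq.D}
2^rD_{a,r}\in\cS_{\cG_0}(4A,16KB),\qquad2^r\|U_{a,r}-XD_{a,r}\|_*\le20KB .
\end{equation}
The second statement follows from the first by \eqref{eq.used} and Lemma~\ref{lem.rules}(d) with $u=\rho$.

For $r=1$, Lemma~\ref{lem.telescope} and \eqref{eq.product} give $T_{J_a}G_{a,0}\in\cS_{\cG_0}(4\lambda A,28\lambda B)$. By \eqref{eq.E},
\[
D_{a,1}=E_{a,1}-E_{a,0}\in\cS_{\cG_0}\big((\tfrac32+4\lambda)A,\ (6K+1+28\lambda)B\big)\subseteq\cS_{\cG_0}(2A,8KB).
\]

Suppose \eqref{eq.D} holds up to $r\ge1$. Each product in $Q_{a,r}$ has a factor $U_{a_j,r_j}$ with $r_j\ge1$; choose the first one. The product of $c_k$ and the other factors is bounded by $K^k\rho^{k-1}2^{r_j-r}$, and it is conditionally independent of $D_{a_j,r_j}$ given $\cG_0$. For each $k$ there are at most $(n+1)^{k-1}$ products. By \eqref{eq.product} and \eqref{eq.small},
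\[
2^{r+1}D_{a,r+1}\in\cS_{\cG_0}(16\lambda A,144\lambda KB),
\]
which completes the induction. The lemma follows from $F_{a,r}=F_{a,0}+\sum_{j=1}^r(U_{a,j}-XD_{a,j})$.
\end{proof}

Conditioning on $\cG'$ fixes all the inputs. Their whole error now counts as a remainder, and the recursion reduces its effect geometrically.

\begin{lemma}
\label{lem.shift}
Under {\rm(H)}, $T_J(\Psi(\bar\Delta)-\hat R)\in\cS_{\cG'}(4\lambda A,142\lambda KB)$.
\end{lemma}

\begin{proof}
We show by induction on $r$, for all admissible $a$ and all blocks $J'$, that
\begin{align}
E_{a,r}&\in\cS_{\cG'}\big(A,\ 7KB+2^{n-r}B\big),\label{eq.indE}\\
T_{J'}G_{a,r}&\in\cS_{\cG'}\big(4\lambda A,\ 4\lambda(33KB+2^{n-r}B)\big).\label{eq.indG}
\end{align}
For $r=0$, \eqref{eq.indE} holds with centered part zero, because $\|E_{a,0}\|_{L^p}\le B+2A\sqrt{d+p}\le4dB\le2^nB$.

If \eqref{eq.indE} holds up to $r$, then Lemmas~\ref{lem.telescope} and~\ref{lem.clip} and \eqref{eq.product} give \eqref{eq.indG} at $r$. Here we use, for $q\le r$,
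\[
2^{q-r}(7KB+2^{n-q}B+26KB)\le33KB+2^{n-r}B .
\]
In turn, \eqref{eq.indG} and \eqref{eq.E} give \eqref{eq.indE} at $r+1$, since $\lambda\le1/132$.

Finally, $\Psi(\bar\Delta)-\hat R=(\Psi(\bar\Delta)-P)-G_{0,n}$. Combine \eqref{eq.taylor} with \eqref{eq.indG} at $r=n$.
\end{proof}

It remains to pass from the shift to the maximizer. This is where the affine piece of $h_i$ is needed.

\begin{lemma}
\label{lem.step}
Under {\rm(H)}, the output $\theta^+$ of the correction satisfies
\[
\theta^+-\theta^*-T_J\eps\in\cS_{\cG'}(4\lambda A,600K^2\lambda B).
\]
In particular, $\theta^+-\theta^*\in\cS_{\cG'}(A,B/2)$.
\end{lemma}

\begin{proof}
Write $T_J(\Psi(\bar\Delta)-\hat R)=\zeta+e$ as in Lemma~\ref{lem.shift}, and put $\xi=T_J\eps+\zeta\in\cS_{\cG'}(A,0)$. Let $\psi_i(v)=\Psi_i(v)-\Psi_i([v]_\rho)$, so that
\[
h_i(u)=c_{0,i}+c_{1,i}(u-z_i)+\hat R_i+\psi_i(u-z_i).
\]
Substituting $y=c_0+c_1\Delta+\Psi(\bar\Delta)+\psi(\Delta)+\eps$ gives
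\[
\nabla\cL(\theta^*+\xi)=H_Je-\sum_{i\in J}\big(\psi_i(\Delta_i+x_i\tp\xi)-\psi_i(\Delta_i)\big)x_i .
\]
The function $\psi_i$ vanishes on $[-\rho,\rho]$, and $|\psi_i'(v)|\le\min\{K,2K^2|v|\}$ for $v\ne\pm\rho$. We claim that for all real $u$ and $v$,
\[
|\psi_i(u+v)-\psi_i(u)|\le K\phi(v)+K^2\rho\,\phi(u).
\]
Indeed, replacing $v$ by $[v]_{\rho/4}$ costs at most $K\phi(v)$. After this replacement the difference is zero if $|u|\le3\rho/4$. Otherwise it is at most $2K^2(|u|+\rho/4)\rho/4\le K^2\rho\,\phi(u)$.

We have $\|H_J\|\le K\nu_J$, and $\|\phi(X\xi)\|_*\le\lambda B$ by Lemma~\ref{lem.rules}(d). Hence Lemma~\ref{lem.exist} and \eqref{eq.over} give
\[
\|\theta^+-\theta^*-\xi\|_{L^p}\le4K\cdot142\lambda KB+4(K\lambda B+2K^2\rho B)\le600K^2\lambda B .
\]
This proves the first statement. The second follows since $600K^2\lambda\le1/2$.
\end{proof}

Iterating Lemma~\ref{lem.step} yields our main result, which we state in the original coordinates.

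\begin{theorem}[Main Theorem]
\label{thm.main}
There is an absolute constant $C$ for which the following holds. Suppose Assumptions~\ref{asm.1} and~\ref{asm.2} hold. Let $\delta\in(0,1)$, $\eta\in(0,1]$ and $p=\log(8/\delta)$, and suppose that
\[
\frac1\ell\ge CK^{14}\eta^{-6}\log^{13}\!\Big(\frac{4Kd}{\eta}\Big)\;p\,\Big(1+\frac dp\Big)^{1/(s-1)} .
\]
Then for every $y\in\R^t$, each corrected pseudo log-likelihood in the construction has a unique maximizer. Moreover, for every fixed $x\in\R^d$,
\begin{equation}
\label{eq.expansion}
\Big|x\tp(\hat\theta-\theta^*)-x\tp H^{-1}\sum_{i=1}^t\eps_ix_i\Big|\le\eta\,\frac\sigma\kappa\sqrt p\,\|x\|_{V^{-1}}
\end{equation}
with probability at least $1-\delta/8$, and
\begin{equation}
\label{eq.bound}
|x\tp(\hat\theta-\theta^*)|\le(\sqrt2+\eta)\,\frac\sigma\kappa\sqrt{\log(8/\delta)}\,\|x\|_{V^{-1}}
\end{equation}
with probability at least $1-\delta$.
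\end{theorem}

\begin{proof}
We use the normalized coordinates and take $\|x\|=1$. The hypothesis is \eqref{eq.burnin} up to the value of $C$. Existence and uniqueness follow from Lemma~\ref{lem.exist}.

Let $\cF_g$ be generated by the outcomes used in generations $0,\dots,g$, and let $\cF_{-1}$ be trivial. The members of generation $g$ use disjoint new blocks, so they are conditionally independent given $\cF_{g-1}$. We claim that each member $Z$ satisfies
\[
Z-\theta^*\in\cS_{\cF_{g-1}}(A,\ 2^{n-g}A\sqrt p).
\]
For $g=0$, Lemma~\ref{lem.exist} at $\theta=\theta^*$ and Lemma~\ref{lem.rules}(c) give
\[
\|Z-\theta^*\|_{L^p}\le8\sigma\sqrt{N/2}\,\sqrt{d+p}\le2A\sqrt{d+p}\le2^nA\sqrt p .
\]
The step from $g$ to $g+1$ is Lemma~\ref{lem.step} with $\cG=\cF_{g-1}$ and $\cG'=\cF_g$. So the final correction satisfies (H) with $B=A\sqrt p$, and Lemmas~\ref{lem.step} and~\ref{lem.rules}(c) yield
\begin{equation}
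\label{eq.final}
\|x\tp(\hat\theta-\theta^*-T_{J_*}\eps)\|_{L^p}\le606K^2\lambda A\sqrt p\le0.19\,\eta\sigma\sqrt p .
\end{equation}

We now compare $T_{J_*}\eps$ with the linear term in \eqref{eq.expansion}:
\begin{equation}
\label{eq.compare}
T_{J_*}\eps-H^{-1}\sum_{i=1}^t\eps_ix_i=H^{-1}(H-H_{J_*})T_{J_*}\eps-H^{-1}\sum_{i\notin J_*}\eps_ix_i .
\end{equation}
We have $H\succeq\Id$ and $\|\Id-V_{J_*}\|\le2N_0/N$. So in direction $x$ the last term has $L^p$ norm at most $2\sigma\sqrt{pN_0/N}\le0.02\,\eta\sigma\sqrt p$.

For the other term, let $\Delta$ refer to the final correction. For a unit vector $v$ we have $\sum_i(x_i\tp v)^4\le\ell$, so the Cauchy--Schwarz inequality gives
\[
\sum_{i\in J_*}|\Delta_i|(x_i\tp v)^2\le\rho/4+\sqrt\ell\,\|(\phi(\Delta_i))_{i\in J_*}\| .
\]
The right-hand side does not depend on $v$, and by \eqref{eq.over} and \eqref{eq.used} its $L^p$ norm is at most $\rho$. Since $h'$ is $2K^2$-Lipschitz,
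\[
\|H-H_{J_*}\|_{L^p}\le2KN_0/N+2K^2\rho\le3\cdot10^{-4}\eta .
\]
The matrices $H_{J_*}$ and $T_{J_*}$ are independent of the noise in $J_*$, and $\|T_{J_*}\|\le2$. Conditioning on them shows that, in direction $x$, the first term on the right of \eqref{eq.compare} has $L^p$ norm at most $2\sigma\sqrt{2p}\,\|H-H_{J_*}\|_{L^p}\le0.01\,\eta\sigma\sqrt p$.

Together with \eqref{eq.final}, these bounds show that the left-hand side of \eqref{eq.expansion} has $L^p$ norm at most $\eta\sigma\sqrt p/3$. By Markov's inequality, \eqref{eq.expansion} fails with probability at most $3^{-p}\le\delta/8$. Finally, $x\tp H^{-1}\sum_i\eps_ix_i$ is sub-Gaussian with parameter $\sigma$, so its absolute value exceeds $\sigma\sqrt{2p}$ with probability at most $\delta/4$. This proves \eqref{eq.bound}.
\end{proof}

For $s=2$, which is the setting of \citet{feng2024}, the burn-in is $d+\log(1/\delta)$ up to logarithmic factors and model constants. For the logistic link, \eqref{eq.expansion} also gives a variance-dependent width like that of \citet{jun2021}, now with a polylogarithmic burn-in.

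\begin{corollary}
\label{cor.logistic}
Let the outcomes be Bernoulli with the logistic link, and let Assumption~\ref{asm.1} hold. Suppose $1/\ell\ge C\kappa^{-20}\log^{13}(d/\kappa)\log(8/\delta)$ for a sufficiently large absolute constant $C$, and take $\eta=\kappa$. Then for every fixed $x\neq0$, with probability at least $1-\delta$,
\[
|x\tp(\hat\theta-\theta^*)|\le2\sqrt{\log(8/\delta)}\,\|x\|_{H^{-1}} .
\]
Along any sequence of problems with $\kappa$ fixed and $\ell\log^{13}(2d)\to0$, the ratio $x\tp(\hat\theta-\theta^*)/\|x\|_{H^{-1}}$ converges in law to a standard normal, provided $\eta=\delta\to0$ sufficiently slowly.
\end{corollary}

\begin{proof}
The link is analytic and bounded by $1$ on the strip $|\mathrm{Im}\,u|\le1$, so $|\mu^{(k)}|\le k!$ on $\R$. Thus Assumption~\ref{asm.2} holds with $s=\infty$, $\sigma=1/2$ and $K=1/\kappa$. Scale $x$ so that $\|x\|_{H^{-1}}=1$. Since $\kappa V\preceq H\preceq V/4$, the right-hand side of \eqref{eq.expansion} is at most $\eta\sqrt p/(4\kappa)$.

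The linear term has variance $1$, and its summands are independent and bounded by $\sqrt{\ell/\kappa}$. By Bernstein's inequality, its absolute value is at most $\sqrt{2p}+\frac23p\sqrt{\ell/\kappa}$ with probability at least $1-\delta/4$. The first claim follows from $p\ell/\kappa\le1/4$ and $\sqrt2+\frac13+\frac14<2$.

For the second claim, let $\eta=\delta\to0$ slowly enough that the burn-in condition eventually holds. The remainder then tends to zero in probability, and Lindeberg's theorem applies to the linear term.
\end{proof}

\section{Conclusion}

A change of the link can do more than guarantee that the pseudo log-likelihood has a maximum. With data-dependent links, the dimension-free confidence bound holds after a burn-in whose dependence on $d$ is optimal up to logarithmic factors, for every integer order of smoothness and for the logistic link.

Several questions remain. For the logistic link, the exact burn-in lies between $\log d$ and $\log^{13}d$, and we have not tried to optimize the upper exponent. Our gain is in the dimension only: the constants are large, and the dependence on $\kappa$ is worse than in \citet{li2017} and \citet{jun2021}. The counterexamples bound the predictors but not $\|\theta^*\|$, so a known norm bound might permit a weaker condition. Finally, like the bounds it improves, Theorem~\ref{thm.main} needs outcomes that are independent given the design, so its use inside an adaptive algorithm requires a separate argument.

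\begin{thebibliography}{99}

\bibitem[Bae and Lee(2026)]{bae2026}
S.~Bae and D.~Lee. Logistic bandits with $\tilde O(\sqrt{dT})$ regret without context diversity assumptions. arXiv:2604.22161, 2026.

\bibitem[Bonhomme et~al.(2024)]{bonhomme2024}
S.~Bonhomme, K.~Jochmans, and M.~Weidner. A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models. arXiv:2412.10304, 2024.

\bibitem[Bonhomme et~al.(2026)]{bonhomme2026}
S.~Bonhomme, K.~Jochmans, W.~K. Newey, and M.~Weidner. Higher-order Neyman orthogonality in moment-condition models. arXiv:2605.10842, 2026.

\bibitem[Chamberlain(2010)]{chamberlain2010}
G.~Chamberlain. Binary response models for panel data: Identification and information. \emph{Econometrica}, 78(1):159--168, 2010.

\bibitem[Chang and Kuchibhotla(2026)]{chang2026}
W.~Chang and A.~K. Kuchibhotla. Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470, 2026.

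\bibitem[Feng et~al.(2024)]{feng2024}
S.~Feng, N.~Xiong, Z.~Zhang, and W.~Chen. A correction of pseudo log-likelihood method. arXiv preprint, March 2024.

\bibitem[Hung et~al.(2020)]{hung2020}
Y.-H. Hung, P.-C. Hsieh, X.~Liu, and P.~R. Kumar. Reward-biased maximum likelihood estimation for linear stochastic bandits. arXiv:2010.04091, 2020.

\bibitem[Jun et~al.(2021)]{jun2021}
K.-S. Jun, L.~Jain, B.~Mason, and H.~Nassif. Improved confidence bounds for the linear logistic model and applications to bandits. In \emph{International Conference on Machine Learning}, 2021. arXiv:2011.11222.

\bibitem[Koltchinskii and Li(2023)]{koltchinskii2023}
V.~Koltchinskii and M.~Li. Functional estimation in high-dimensional and infinite-dimensional models. arXiv:2310.16129, 2023.

\bibitem[Lepski et~al.(1999)]{lepski1999}
O.~Lepski, A.~Nemirovski, and V.~Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields}, 113:221--253, 1999.

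\bibitem[Li et~al.(2017)]{li2017}
L.~Li, Y.~Lu, and D.~Zhou. Provably optimal algorithms for generalized linear contextual bandits. In \emph{International Conference on Machine Learning}, 2017. arXiv:1703.00048.

\bibitem[Lin et~al.(2024)]{lin2024}
L.~Lin, F.~Su, W.~Mou, P.~Ding, and M.~J. Wainwright. When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. arXiv:2411.02909, 2024.

\bibitem[Neyman and Scott(1948)]{neyman1948}
J.~Neyman and E.~L. Scott. Consistent estimates based on partially consistent observations. \emph{Econometrica}, 16(1):1--32, 1948.

\bibitem[Robins et~al.(2008)]{robins2008}
J.~Robins, L.~Li, E.~Tchetgen, and A.~van~der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. arXiv:0805.3040, 2008.

\bibitem[Sur and Cand\`es(2019)]{sur2019}
P.~Sur and E.~J. Cand\`es. A modern maximum-likelihood theory for high-dimensional logistic regression. \emph{Proceedings of the National Academy of Sciences}, 116(29):14516--14525, 2019.

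\bibitem[Tropp(2012)]{tropp2012}
J.~A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics}, 12(4):389--434, 2012.

\end{thebibliography}
\end{document}
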